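# Algorithms (x, σ, η) with polynomial cost: comparison-based linear convergence on star-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-dispersion mutations give linear convergence without any smoothness, but their number grows exponentially with the dimension $d$. We remove this cost for increasing transforms of star-convex functions, which may be nonconvex and discontinuous. Our descent operator is a covariance-adapting evolution strategy with two offspring, and it uses only comparisons. We prove that:

- if the function is Borel and bounded on a ball whose inner half contains the star center, relative accuracy $\varepsilon$ is reached with probability $9/10$ after $O(d^3\ln^5(2d/\varepsilon))$ evaluations;
- if it is moreover convex, the unmodified xNES update, with small learning rates, needs $O(d^4\ln^6(2d/\varepsilon))$ evaluations;
- if it is star-convex on $\mathbb R^d$ and obeys a two-sided growth condition with known exponent $\beta$ and distortion $\kappa$, convergence is almost surely linear from any starting point, with rate at least $c/(d^3\beta^5\ln^5(3d\kappa))$.

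On positively homogeneous functions, for fixed $\kappa>1$ and fixed small accuracy, we also show that the optimal cost is $\Theta(d^2)$ for randomized algorithms and exponential for deterministic ones.

## 1 Introduction

Evolution Strategies (ES) sample points around a current solution, rank them, and use the ranks to adapt the sampling distribution. The most successful ones, such as CMA-ES [9] and xNES [7], adapt a full covariance matrix. They are meant for functions that are ill-conditioned, nonconvex and nonsmooth. One would like a proof that they are efficient on such functions.

Auger, Jebalia and Teytaud [3] obtained almost sure global linear convergence assuming only that, near the optima, the fitness lies between $\alpha'\,\mathrm{dist}^\beta$ and $\alpha\,\mathrm{dist}^\beta$. Their individuals are triples $(x,\sigma,\eta)$, and their descent operator selects the best point of a fixed quasi-random set. With $\kappa=(\alpha/\alpha')^{1/\beta}$, their proof needs a set of dispersion below $1/\kappa$, hence more than $\kappa^d$ points. The grid method of [4] is exponential too.

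Other results assume more regularity. Markov chain analyses prove linear behaviour on scaling-invariant functions [2,17], but give no explicit bound on the rate. Linear convergence is known for the $(1+1)$-ES on classes containing the smooth strongly convex functions [1], and for CMA-ES on ellipsoidal functions [6]. The comparison-based complexity bounds of [8,12,14] require convex sublevel sets.

The closest result is that of Lee and Valiant [11], who minimize measurable star-convex functions in time polynomial in $d$ and $\ln(1/\varepsilon)$. Their method is an ellipsoid algorithm driven by a blurred logarithm of the function values. It does not apply when only ranks are available.

We show that ranks suffice, and that an ordinary covariance update can do the work, with a cost cubic in $d$ up to logarithms. To our knowledge this is the first polynomial bound for comparison-based star-convex optimization. The proof rests on an exact identity. When the sample is contracted towards the optimum, the gain in rank, suitably weighted, is a quadratic function of the position of the optimum. This quadratic function is also the drift of a potential under the update.

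Several ideas come from earlier work. The update is that of xNES [7]. Drawing a smoothing width on a logarithmic scale is an idea of [11]. Contraction towards a comparator and log-determinant potentials are used in bandit convex optimization [5,10], with function values and convexity.

Section 2 defines the algorithm and Section 3 proves its convergence. Section 4 gives lower bounds, and Section 5 discusses the results.

## 2 Definitions and properties

### 2.1 General definitions

We minimize $f:\mathbb R^d\to\mathbb R$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $e_1,\dots,e_d$ for the canonical basis and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The letter $Z$, with or without indices, denotes independent standard Gaussian vectors.

The letters $C,c$ denote positive absolute constants that may change from line to line. We also fix a sufficiently large absolute constant $K$. Until $K$ is chosen, in the proof of Theorem 1, the constants $C$ do not depend on it.

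Operators acting on $(x,\sigma,\eta)$ are described in *normalized coordinates*, in which $x=0$ and $\sigma=1$.

### 2.2 Exploitation operator "descent"

The operator has an accuracy parameter $L\ge1+\ln d$. Put $\ell=KL$ and $h=1/(d\ell)$. There are two versions.

| | general version | plain version |
|---|---|---|
| ratio $a$ of the learning rates | $1/(Kd\ell\ln(d\ell))$ | $1/(d^2\ell^3)$ |
| weight $\omega(\zeta)$ | $1+a(d+1-\lvert\zeta\rvert^2)$ | $1$ |
| perturbation $V$ | $\rho Z'$ | $0$ |

Here $\rho=e^{-\ell\upsilon}/\sqrt d$, with $\upsilon$ uniform on $[0,1]$. Put $\theta=ah$ and $T=\lceil40d\ell^2/\theta\rceil$.

Start from $m=0$ and $A=I$, and repeat $T$ times:

1. **Mutation step.** Draw independently $X_i=m+AZ_i+V_i$, for $i=1,2$.
2. **Selection step.** Put $s=1$ if $X_1$ is better, $s=-1$ if $X_2$ is better, and $s=0$ for a tie. Points of $B(0,2)$ are ranked by $f$. Points outside this ball come after them and are ranked by their norm.
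3. **Adaptation step.** With
$$g=s\big(\omega(Z_1)Z_1-\omega(Z_2)Z_2\big),\qquad W=s\big(Z_1Z_1^T-Z_2Z_2^T\big),$$
replace $(m,A)$ by $(m+hAg,\ Ae^{\theta W})$.

Let $x'$ be the best point among $x$ and all the offspring. We set
$$descent(x,\sigma,\eta)=(x',\eta\sigma,\eta).$$
The plain version is xNES with two offspring. Since $W$ has rank at most two, a generation takes $O(d^2)$ real operations.

### 2.3 Algorithm

The algorithm receives $\kappa\ge1$ and $\beta\ge1$. It uses the general version, with
$$\eta=\frac1{3d\kappa},\quad L=\beta\ln\frac{6\kappa}{\eta},\quad D=40\kappa\sqrt d,\quad \Gamma=40D^2\sqrt d,\quad \nu=\frac1{20Dd}.$$

A descent can fail, so we need a way to detect that the optimum has been lost.

**Test of $(x,\sigma,\eta)$.** In normalized coordinates, put
$$J(y)=P\big(f(y+Z)\le f(Z')\big),\qquad \Psi_e(y)=J(y)+\frac{\langle e,y\rangle}{10D}.$$
For each $e\in\{\pm e_1,\dots,\pm e_d\}$, run a walk from $y=0$. At each move, estimate $\Psi_e$ by sampling, at $y$ and at its neighbours $y\pm\nu e_i$. Move to a neighbour whose estimated gain is at least $\nu^2/4$. Stop if there is none, if $|y|\ge D$, or after $\lceil6/\nu^2\rceil$ moves. The test *rejects* if some walk reaches $|y|\ge D$.

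The sample size is chosen so that, with probability $9/10$, all estimates have error at most $\nu^2/16$. By Hoeffding's inequality the test costs at most $n_0=\lceil(3d\kappa)^{C}\rceil$ evaluations. We take this $C$ large enough that
$$q:=\Gamma\eta^{n_0}\le\eta^{n_0/2}.$$

**Local descent from $(x,\sigma,\eta)$.** Start from $(x,\Gamma\sigma,\eta)$ and perform $n_0$ stages. A stage applies $descent$ to the current triple $R=1+\lceil\log_{10}n_0\rceil$ times, independently, and keeps the best result. The final triple has step-size $q\sigma$.

**Main loop.**

1. Choose any $x_0$ and $\sigma_0>0$, and evaluate $f(x_0)$.
2. Create a stack that holds, implicitly, the individual $(x_0,q^j\sigma_0,\eta)$ at each level $j\le0$.
3. Repeat forever:
   - (a) **Test step.** Test the top individual.
   - (b) **Interruption step.** If it is rejected, remove it.
   - (c) **Descent step.** Otherwise run a local descent from it and push the result.

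## 3 Results

### 3.1 Assumptions

Throughout, $f=\phi\circ F$, where $\phi$ is strictly increasing and $F\ge0$ is Borel. Neither $\phi$ nor $F$ is known to the algorithm. We say that $F$ is *star-convex about* $x^*$ if
$$F\big(x^*+t(y-x^*)\big)\le tF(y)\qquad(0\le t\le1)\tag{1}$$
for all $y$ in the domain considered. In particular $F(x^*)=0$.

**Assumption A** (for one descent). On $B(x,2\sigma)$, the function $F$ is bounded by some $M>0$ and is star-convex about some $x^*\in B(x,\sigma)$.

**Assumption B** (for the main loop). On $\mathbb R^d$, the function $F$ is star-convex about $x^*$ and
$$\alpha'|y-x^*|^\beta\le F(y)\le\alpha|y-x^*|^\beta,$$
where $0<\alpha'\le\alpha$, $\beta\ge1$ and $\kappa=(\alpha/\alpha')^{1/\beta}$.

**Comments.** The growth condition is that of [3], taken globally and with one optimum. The additional condition (1) imposes no relation between different rays. For instance, Assumption B holds with $\beta=1$ on the class $\mathcal H_\kappa$ of positively homogeneous functions
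$$F(y)=|y-x^*|\,\exp\xi\!\left(\frac{y-x^*}{|y-x^*|}\right),\qquad |x^*|\le1,$$
where $\xi$ is an arbitrary Borel map from the unit sphere to $[0,\ln\kappa]$.

### 3.2 Preliminary results

In this subsection Assumption A holds and coordinates are normalized. The selection step ranks points according to
$$H(y)=F(y)/M\quad\text{if }|y|\le2,\qquad H(y)=|y|-1\quad\text{if }|y|>2.$$

The function $H$ is star-convex about $x^*$ on $\mathbb R^d$. Indeed, $y_t=x^*+t(y-x^*)$ satisfies $|y_t|-1\le t(|y|-1)$, which settles the case where $y_t$ is outside $B(0,2)$. If only $y$ is outside, choose $t'\in[t,1)$ with $|y_{t'}|=2$. Then $1\le t'H(y)$, so $H(y_t)\le t/t'\le tH(y)$.

Fix a state $(m,A)$. Let $Y=m+AZ$ and $X=Y+V$, and let $X'$ be an independent copy of $X$. Define
$$u(y)=E\,\mathrm{sign}\big(H(X')-H(y)\big),\qquad U(y)=E\,u(y+V),\qquad p=P\big(H(X)\le e^{-L}\big).$$
Put $\mu=1/(896L)$ if $p\le1/64$, and $\mu=0$ otherwise. By symmetry, every polynomial $Q$ satisfies
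$$E\big[s\,(Q(Z_1)-Q(Z_2))\big]=2E\big[U(Y)Q(Z)\big].\tag{2}$$

**Lemma 1 (Contraction improves the rank).** *Let $L\ge1$ and let $A$ be any matrix. Let $\psi\ge0$ satisfy $E\psi(Z)\le2$ and $P(\psi(Z)<1/2)\le1/64$. With $Y^\tau=x^*+e^{-\tau}(Y-x^*)$,*
$$\liminf_{\tau\downarrow0}\ \frac1\tau\,E\big[\psi(Z)\big(U(Y^\tau)-U(Y)\big)\big]\ \ge\ \mu-\frac4\ell .$$

**Interpretation.** A contraction lowers $\ln H$ by at least $\tau$. This shows in the ranks because $\ln H(X)$ is not too spread out. The perturbation has almost no preferred scale, so it need not be contracted.

PROOF:

1. Suppose $p\le1/64$. We show that $\ln H(X)$ lies in some interval of length $7L$ with probability at least $9/64$.

   Let $r^2=E|Y|^2$. Since $Y$ is Gaussian, $E|Y|^4\le3r^4$, and the Paley–Zygmund inequality gives $P(|Y|\ge r/2)\ge12/64$. Also $E|V|^2\le1$. By Markov's inequality,
   $$r/2-8\le|X|\le8r+8$$
   with probability at least $10/64$. If $r\ge36$, this event implies $r/4\le H(X)\le9r$. If $r<36$, it implies $\ln H(X)<6$, while $\ln H(X)>-L$ except with probability $1/64$. The claim follows in both cases.

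2. Let $X^\tau=x^*+e^{-\tau}(X-x^*)$. Since $H(X^\tau)\le e^{-\tau}H(X)$,
   $$\delta:=\mathrm{sign}\big(H(X')-H(X^\tau)\big)-\mathrm{sign}\big(H(X')-H(X)\big)\ge0.$$

   Suppose $p\le1/64$. Let $\mathcal E$ be the event that $\psi(Z)\ge1/2$ and that $G=\ln H(X)$ lies in the interval of point 1. Then $P(\mathcal E)\ge1/8$. Define $\mathcal E'$ and $G'$ likewise for the independent copy.

   On $\mathcal E\cap\mathcal E'$ we have $\delta=2$ if $G-\tau<G'<G$, and $\delta=1$ if $G'=G$. By symmetry,
   $$E[\psi(Z)\delta]\ge\tfrac12P\big(\mathcal E,\ \mathcal E',\ |G-G'|<\tau\big)\ge\frac{P(\mathcal E)^2}{2(7L/\tau+1)}.$$
   For the last inequality, cover the interval by disjoint half-open intervals of length $\tau$ and apply Cauchy–Schwarz. Hence, for every value of $p$,
   $$\liminf_{\tau\downarrow0}\ \tau^{-1}E\big[\psi(Z)(u(X^\tau)-u(X))\big]\ge\mu.$$

3. We have $X^\tau=Y^\tau+e^{-\tau}V$. The laws of $e^{-\tau}V$ and $V$ are within $\tau/\ell$ in total variation, because $\ln\rho$ is uniform on an interval of length $\ell$. Replacing $e^{-\tau}V$ by $V$ therefore changes the expectation by at most $2(\tau/\ell)E\psi(Z)\le4\tau/\ell$. □

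From now on $A$ is invertible. Put $z=A^{-1}(x^*-m)$ and
$$Q_z(\zeta)=\langle z,\zeta\rangle\big(1+a(d+1-|\zeta|^2)\big)+a\big(\langle z,\zeta\rangle^2-|z|^2\big)-\big(|\zeta|^2-d\big).$$
In both versions $(d\ell)^{-3}\le a\le1/d$. We shall use the trust-region condition
$$a^2|z|^2\le\frac1{16\ln(d\ell)}.\tag{3}$$

**Lemma 2.** *Under (3), $E[U(Y)Q_z(Z)]\ge\mu-C/\ell$.*

PROOF: Take $\psi(\zeta)=\max(0,1+a\langle z,\zeta\rangle)$. By (3) and the Gaussian tail bound,
$$E\psi(Z)\le2,\qquad P(\psi(Z)<1/2)\le(d\ell)^{-2},\qquad P(\psi(Z)=0)\le(d\ell)^{-8}.$$
So Lemma 1 applies.

Let $\varphi$ be the standard Gaussian density and let $w(\zeta)=U(m+A\zeta)$. Since $Y^\tau=m+A(z+e^{-\tau}(Z-z))$, a change of variables gives
$$E[\psi(Z)U(Y^\tau)]=\int w(\zeta)\,e^{d\tau}\,(\psi\varphi)\big(z+e^\tau(\zeta-z)\big)\,d\zeta.$$
Here $|w|\le1$, and $\psi\varphi$ is Lipschitz with a rapidly decreasing gradient. We may thus differentiate under the integral at $\tau=0$. On $\{\psi>0\}$,
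$$d\,\psi\varphi+\langle\nabla(\psi\varphi),\zeta-z\rangle=\Big[\psi\,\big(d-|\zeta|^2+\langle z,\zeta\rangle\big)+a\langle z,\zeta-z\rangle\Big]\varphi=Q_z\,\varphi.$$
Lemma 1 therefore gives
$$E\big[U(Y)Q_z(Z)1_{\psi(Z)>0}\big]\ge\mu-4/\ell.$$

Finally,
$$\big(EQ_z(Z)^2\big)^{1/2}\le C\big(|z|+a|z|^2+\sqrt d\big)\le C/a\le C(d\ell)^3.$$
By Cauchy–Schwarz, removing the indicator costs at most $C/(d\ell)$. □

For a function $\Phi$ of the state, $\Delta\Phi$ denotes its increment in one generation. Expectations of increments are conditional on the current state.

**Lemma 3 (Drift).** *Under (3),*
$$E\,\Delta\big(a|z|^2+\ln\det AA^T\big)\le-4\theta\mu+C\theta/\ell\tag{4}$$
*in the general version. In the plain version, (4) holds with the additional term $C\theta a|z|\sqrt d$. Moreover, in the general version,*
$$E\,\Delta\|A^{-1}\|_{HS}^2\le C\theta d^{3/2}e^{2\ell}+C\theta^2d\,\|A^{-1}\|_{HS}^2.\tag{5}$$

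**Interpretation.** By (4), the optimum can move away in the metric of the mutations only if their volume decreases. By (5), the perturbation limits their collapse onto a subspace.

PROOF:

1. Put $\Lambda=e^{-2\theta W}$ and $\chi=|Z_1|^2+|Z_2|^2$. The operator norm of $W$ is at most $\chi$, so
   $$\Lambda\preceq I-2\theta W+2\theta^2e^{2\theta\chi}W^2,\qquad(\Lambda-I)^2\preceq4\theta^2e^{4\theta\chi}W^2.$$
   For a fixed vector $v$ we have $|Wv|^2\le\chi(\langle Z_1,v\rangle^2+\langle Z_2,v\rangle^2)$. Also $|\omega(Z_i)|\le3+\chi/d$. Since $\theta\le1/(100d)$, rotation invariance and the moments of the chi-square law give
   $$E\big[e^{4\theta\chi}|Wv|^2\big]\le Cd|v|^2,\qquad E\big[e^{4\theta\chi}|g|^2\big]\le Cd.\tag{6}$$

2. The new value of $z$ is $z^+=e^{-\theta W}(z-hg)$. Hence
   $$a|z^+|^2=a\,z^T\Lambda z-2\theta\langle z,g\rangle-2\theta\langle(\Lambda-I)z,g\rangle+\theta h\,g^T\Lambda g.$$
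   The third term is at most $a|(\Lambda-I)z|^2+\theta h|g|^2$. The increment of $\ln\det AA^T$ is exactly $2\theta\,\mathrm{tr}\,W$. By (6), the left side of (4) is at most
   $$-2\theta\,E\big[\langle z,g\rangle+a\,z^TWz-\mathrm{tr}\,W\big]+C\theta hd\,(1+a^2|z|^2).$$

   In the general version, the expression in square brackets equals $s(Q_z(Z_1)-Q_z(Z_2))$. So (4) follows from (2), Lemma 2 and $hd=1/\ell$.

   In the plain version, the expectations of these two expressions differ by at most
   $$2a\,E\big|\langle z,Z\rangle(d+1-|Z|^2)\big|\le Ca|z|\sqrt d.$$

3. Let $S=A^{-1}A^{-T}$. The new value of $\|A^{-1}\|_{HS}^2=\mathrm{tr}\,S$ is $\mathrm{tr}(S\Lambda)$. By (6), the expected increment is at most $-2\theta E\,\mathrm{tr}(SW)+C\theta^2d\,\mathrm{tr}\,S$. By (2) and Gaussian integration by parts,
   $$E\,\mathrm{tr}(SW)=2E\big[U(Y)(Z^TSZ-\mathrm{tr}\,S)\big]=2E\,\mathrm{tr}\,\nabla^2U(Y).$$
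   Finally,
   $$\mathrm{tr}\,\nabla^2U(y)=E\big[u(y+\rho Z')\,\rho^{-2}(|Z'|^2-d)\big],$$
   which is at most $de^{2\ell}\sqrt{2d}$ in absolute value. This gives (5). □

### 3.3 Polynomial cost of one descent

**Theorem 1.** *Let Assumption A hold and let $L\ge1+\ln d$.*

1. *The general version uses $O(d^3L^4\ln(2dL))$ evaluations. With probability at least $9/10$, it returns $x'$ with $F(x')\le e^{-L}M$.*
2. *If $F$ is also convex on $B(x,2\sigma)$, the plain version uses $O(d^4L^6)$ evaluations. With probability at least $9/10$, it returns $x'$ with $F(x')\le2e^{-L}M$.*

PROOF: The costs follow from the definition of $T$. Put $b=e^{-3\ell}$ and
$$\Phi=a|z|^2+b\|A^{-1}\|_{HS}^2+\ln\det(AA^T/b).$$
Applying $t-\ln t\ge t/2$ to the eigenvalues of $b(AA^T)^{-1}$ gives
$$\Phi\ge a|z|^2+\tfrac b2\|A^{-1}\|_{HS}^2\ge0.\tag{7}$$
Initially $\Phi\le3d\ell+2$.

**Step 1: drift in the general version.** Suppose $\Phi\le40d\ell$. By (7), $a^2|z|^2\le40/(K\ln(d\ell))$, so (3) holds. For large $K$ we also have $bd^{3/2}e^{2\ell}\le1/\ell$, because $\ell\ge K(1+\ln d)$. Moreover
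$$\theta d\,b\|A^{-1}\|_{HS}^2\le2a\Phi/\ell\le2/\ell.$$
Lemma 3 then gives
$$E\,\Delta\Phi\le-4\theta\mu+C\theta/\ell.\tag{8}$$
When $p\le1/64$ we have $\mu=K/(896\ell)$. We choose $K$ large enough that the right side of (8) is then at most $-\theta/\ell$, and that $(C+1)\theta/\ell\le1/64$. For every value of $p$ we obtain
$$E\,\Delta\Phi+\theta/\ell\le p.\tag{9}$$

**Step 2: stopping.** Call an offspring *good* if $H\le e^{-L}$ at that point. Let $k_*$ be the first generation at which a good offspring is drawn or $\Phi$ exceeds $40d\ell$. Set $k_*=T$ if there is no such generation.

Up to $k_*$, at most one generation has a good first offspring. So the sum of the values of $p$ over these generations has expectation at most $1$. Summing (9),
$$E\big[\Phi_{k_*}+\theta k_*/\ell\big]\le3d\ell+3\le4d\ell.$$
If no good offspring is drawn, then $\Phi_{k_*}>40d\ell$ or $k_*=T$. In both cases the variable in brackets is at least $40d\ell$. By Markov's inequality this has probability at most $1/10$, which proves part 1.

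**Step 3: the plain version.** Put $r=\sqrt{bd/a}$, so that $r\le e^{-L}$ for large $K$. Let $\bar x=(1-r)x^*$ and $F_r=\max(F-rM,0)$.

By convexity, $F_r$ vanishes at the $2d$ points $y=\bar x\pm re_i$, which lie in $B(0,1)$. Being convex, $F_r$ is star-convex about each of them. The runs on $F$ and on $F_r$ coincide until a point with $F\le rM$ is drawn. It therefore suffices to show that the run on $F_r$ draws a good offspring with probability $9/10$.

Define $\Phi$ with $z=A^{-1}(\bar x-m)$, and put $z_y=A^{-1}(y-m)$. Averaging over the $2d$ points,
$$\mathrm{avg}_y\ a|z_y|^2=a|z|^2+b\|A^{-1}\|_{HS}^2\le2\Phi.\tag{10}$$
If $\Phi\le40d\ell$, then $\mathrm{avg}_y\,a^2|z_y|^2\le80/(d\ell^2)$. Hence each $a^2|z_y|^2$ is at most $160/\ell^2$, which implies (3). Also $\mathrm{avg}_y\,a|z_y|\sqrt d\le9/\ell$.

Apply Lemma 3 with each $y$ as star center, and average. By (10) this gives (8) again, and we conclude as in Steps 1 and 2. □

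### 3.4 Almost sure convergence with order one

Call an individual $(x,\sigma,\eta)$ *valid* if $|x-x^*|\le\sigma$, and *lost* if $|x-x^*|>\Gamma\sigma$. The argument is as follows:

- the test usually keeps valid individuals and removes lost ones;
- from an individual that is not lost, a local descent usually produces a valid one;
- valid individuals therefore accumulate in the stack at linear speed.

**Lemma 4.** *Under Assumption B, the test accepts a valid individual with probability at least $9/10$. It rejects a lost individual with probability at least $9/10$.*

PROOF: We use normalized coordinates and assume that all estimates have error at most $\nu^2/16$.

We have $J(y)=E\,j(y+Z)$, where $j(y)=P(F(y)\le F(Z'))\in[0,1]$. So $J$ is smooth, with second directional derivatives bounded by $1$. By symmetry $J(0)\ge1/2$.

Each move increases $\Psi_e$ by at least $\nu^2/8$, and $\Psi_e\le6/5$ along the walk. The limit on the number of moves is thus never reached.

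1. Suppose $|x^*|\le1$. If $F(y+Z)\le F(Z')$, then
   $$|y|\le|Z|+1+\kappa(|Z'|+1).$$
   The right side has mean at most $4\kappa\sqrt d=D/10$. So $J(y)\le1/10$ when $|y|\ge D$. A walk reaching this region would have $\Psi_e\le3/10<\Psi_e(0)$, which is impossible.

2. Suppose $|x^*|>\Gamma$. By (1), $j$ does not decrease under contraction towards $x^*$. The computation of Lemma 2, with $a=0$, gives
   $$\langle\nabla J(y),x^*-y\rangle\ge E\big[j(y+Z)(|Z|^2-d)\big]\ge-\sqrt{2d}.$$
   Let $v=x^*/|x^*|$ and choose $e$ with $\langle e,v\rangle\ge1/\sqrt d$. For $|y|\le D$,
   $$\langle\nabla\Psi_e(y),v\rangle\ge\frac1{10D\sqrt d}-\frac{2D}\Gamma=\nu\sqrt d.$$
   Some partial derivative of $\Psi_e$ thus has absolute value at least $\nu$. The corresponding neighbour has true gain at least $\nu^2/2$, and estimated gain at least $3\nu^2/8$. So this walk cannot stop before $|y|\ge D$. □

**Theorem 2.** *Under Assumption B, let $\hat x_n$ be the best point found by the main loop after $n$ evaluations. For every $x_0$ and every $\sigma_0>0$, almost surely,*
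$$\limsup_{n\to\infty}\ \frac1n\ln|\hat x_n-x^*|\ \le\ -\frac{c}{d^3\beta^5\ln^5(3d\kappa)}.$$

PROOF:

**Step 1: local descents.** For a valid individual, Assumption A holds with $M=\alpha(3\sigma)^\beta$. By Theorem 1, with probability at least $9/10$,
$$|x'-x^*|\le3\kappa\sigma e^{-L/\beta}\le\eta\sigma.$$
The same bound then holds for every point at least as good as $x'$. So a stage preserves validity except with probability $10^{-R}$. A local descent from an individual that is not lost thus returns a valid one, except with probability $n_010^{-R}\le1/10$.

**Step 2: the stack.** After $k$ iterations, let $S_k$ be the level of the top minus twice the number of invalid individuals in the stack. This number is finite, since all sufficiently low levels are valid.

Pushing a valid individual or removing an invalid one adds $1$ to $S_k$. The other two outcomes subtract $1$. There are three cases.

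- If the top is valid, it is accepted and a valid individual is pushed with probability at least $0.8$.
- If the top is lost, it is removed with probability at least $0.9$.
- Otherwise, with probability at least $0.9$, it is removed or a valid individual is pushed.

So $S_k$ dominates a random walk with drift $0.6$, and $\liminf S_k/k\ge0.6$ almost surely.

**Step 3: conclusion.** The highest valid individual has level at least $S_k$. By the growth condition, the best point found is therefore within $\kappa\sigma_0q^{S_k}$ of $x^*$.

Put $\lambda=\ln(3d\kappa)$. Then $\ln q\le-n_0\lambda/2$ and $R\le C\lambda$, so an iteration costs at most $Cn_0\lambda T$ evaluations. The upper limit is thus at most $-c/T$. Finally $1+\ln d\le L\le3\beta\lambda$, which gives $T\le Cd^3\beta^5\lambda^5$. □

## 4 Lower bounds

In this section algorithms may read the exact values of $F\in\mathcal H_\kappa$, at arbitrary points.

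A $d^2$ barrier is known for noisy derivative-free optimization [15]. Our functions have no noise, but their angular part can imitate it. The following proof combines the Fisher information computation behind the van Trees inequality with Hardy's inequality.

**Theorem 3.** *Let $d\ge3$, $\kappa>1$ and $\varepsilon>0$. For every randomized algorithm that makes $n$ evaluations and outputs $\hat x$, some $F\in\mathcal H_\kappa$ satisfies*
$$P\big(|\hat x-x^*|\le\varepsilon\big)\le43\,\varepsilon^2\exp\!\left(\frac{4\pi^2\,n}{(d-2)^2\ln^2\kappa}\right).$$

PROOF: We may assume that no query is repeated. Draw $x^*$ with density $p_0$ proportional to $(1-|x|^2)^2$ on $B(0,1)$.

**Step 1: a noisy model.** Fix the internal randomness of the algorithm. Answer the query $y_k$ by $\exp(o_k)$, where $o_k=\ln|y_k-x^*|+\xi_k$. The $\xi_k$ are independent, with density
$$\gamma(t)=\frac2{\ln\kappa}\sin^2\frac{\pi t}{\ln\kappa}\qquad\text{on }[0,\ln\kappa].$$
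Its Fisher information is $I=4\int((\sqrt\gamma)')^2=4\pi^2/\ln^2\kappa$.

The joint density of $(x^*,o_1,\dots,o_k)$ is
$$p_k(x,o)=p_0(x)\prod_{i\le k}\gamma(o_i-\ln|y_i-x|).$$
For fixed $o$, the function $\sqrt{p_k}$ is Lipschitz and compactly supported in $x$. Put
$$\mathcal J_k=4\iint|\nabla_x\sqrt{p_k}|^2\,dx\,do.$$
Direct integration gives $\mathcal J_0=2d(d+4)$. Since $\int\sqrt\gamma\,(\sqrt\gamma)'=0$, expanding the square gives
$$\mathcal J_k=\mathcal J_{k-1}+I\,E|y_k-x^*|^{-2}.$$

Hardy's inequality states that, for $d\ge3$, any $y$, and any compactly supported Lipschitz $v$,
$$\int\frac{v(x)^2}{|x-y|^2}\,dx\le\frac4{(d-2)^2}\int|\nabla v|^2.$$
Applied to $\sqrt{p_{k-1}}$, it gives $E|y_k-x^*|^{-2}\le\mathcal J_{k-1}/(d-2)^2$. Hence $\mathcal J_n\le\mathcal J_0\,e^{nI/(d-2)^2}$. Applied once more, with $y=\hat x$, it gives
$$P\big(|\hat x-x^*|\le\varepsilon\big)\le\frac{\varepsilon^2\mathcal J_n}{(d-2)^2}\le42\,\varepsilon^2e^{nI/(d-2)^2}.$$
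This bound survives averaging over the internal randomness.

**Step 2: back to functions.** Partition the sphere into finitely many Borel cells of diameter at most $\delta$. Give $\xi$ an independent value with density $\gamma$ on each cell. This defines a random $F\in\mathcal H_\kappa$. The run on $F$ can be coupled with the noisy run until two queries have their directions from $x^*$ in the same cell.

In the noisy run, $x^*$ has a density conditionally on all the answers. So, almost surely, it differs from every query and lies on no line through two queries. The probability that the coupling fails therefore tends to $0$ with $\delta$. For small $\delta$ the claimed bound holds on average over $F$, hence for some $F$. □

The exponent $2$ is attained if we give up the polynomial dependence on $L$.

**Proposition 1.** *Under Assumption A, for every $L\ge1$, a comparison-based algorithm finds $x'$ with $F(x')\le e^{-L}M$, with probability at least $9/10$, in at most $d^2e^{CL}$ evaluations.*

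PROOF: Keep $\ell=KL$ and the perturbation of the general version. Take $A=0$ and $h=e^{-2\ell}/(d^2\ell)$, and use the update
$$m\leftarrow m+hs\,\big(V_1/\rho_1^2-V_2/\rho_2^2\big).$$
The step has mean $2h\nabla U(m)$ and mean square at most $4h/\ell$. Lemma 1 with $\psi=1$ gives $\langle\nabla U(m),x^*-m\rangle\ge\mu-4/\ell$. Thus
$$E\,\Delta|m-x^*|^2\le-4h\mu+20h/\ell.$$
For large $K$, inequality (9) holds with $\Phi=|m-x^*|^2$ and with $h$ in place of $\theta$. Initially $\Phi\le1$. Summing as in Theorem 1, the expected number of generations until a good offspring is at most $2\ell/h=2d^2\ell^2e^{2\ell}$. Markov's inequality concludes. □

On $\mathcal H_\kappa$ we can take $M=3\kappa$ and $L=\ln(3\kappa/\varepsilon)$. So for fixed $\kappa>1$ and $\varepsilon\le1/10$, locating $x^*$ within $\varepsilon$ with probability $9/10$ costs $\Theta(d^2)$ evaluations.

Randomness cannot be removed from these results. The next proof uses the standard device of hiding a direction by concentration of measure [13,16].

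**Proposition 2.** *Let $d\ge2$, $\kappa>1$ and $t=(\kappa^2-1)/(\kappa^2+1)$. A deterministic algorithm that guarantees $|\hat x-x^*|<1/\kappa$ on the continuous members of $\mathcal H_\kappa$ needs at least $\frac12e^{dt^2/2}-1$ evaluations.*

PROOF: Answer each query $y$ by $\sqrt{(1+t)(1+|y|^2)}$, and count $\hat x$ as a last query. For $x^*$ uniform on the unit sphere,
$$P\big(|\langle x^*,y\rangle|>t|y|\big)\le2e^{-dt^2/2}.$$
With fewer evaluations than stated, a set of unit vectors $x^*$ of positive measure thus satisfies, at every query,
$$(1-t)(1+|y|^2)\le|y-x^*|^2\le(1+t)(1+|y|^2).$$
Choose one that lies on no line through two queries. Each answer is between $|y-x^*|$ and $\kappa|y-x^*|$, and distinct queries lie on distinct rays from $x^*$. So a continuous $\xi$ with values in $[0,\ln\kappa]$ interpolates all the answers. Yet $|\hat x-x^*|\ge\sqrt{1-t}\ge1/\kappa$. □

## 5 Discussions – Conclusions

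The descent operator studied here combines:

- the geometric step-size and the trust-region viewpoint of [3];
- rank-based covariance adaptation [7];
- a perturbation spread over many scales, in the spirit of [11].

On star-convex functions it replaces the $\kappa^d$ evaluations per descent of [3] by a number polynomial in $d$, $\beta$ and $\ln\kappa$. It needs no continuity and is invariant under increasing transformations of the fitness. By Proposition 2, no deterministic choice of mutations, however low its dispersion, can achieve this.

The price is condition (1), which excludes strict local minima other than the optimum, whereas [3] allows them. Theorem 2 also requires the growth condition globally, with known $\kappa$ and $\beta$. The learning rates were chosen for the proofs and are much smaller than those used in practice. We make no experimental claim.

One gap remains. The optimal exponent of $d$ is $2$ when the distortion and the accuracy are fixed, while our bound with logarithmic dependence on both has exponent $3$. We do not know whether one algorithm can have both properties.
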